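# How Many Loop Formulas Are Needed? A Dichotomy for Programs with Randomly Wired Monotone Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the loop formulas needed to solve a semi-random class of programs with monotone constraints of bounded size. An arbitrary tight program selects recursive rules, which must then derive all of $n$ further atoms. The recursive body atoms are drawn independently and uniformly, and each is replaced by "true" with probability $\varepsilon$. We prove a dichotomy.

Suppose that every recursive constraint can be satisfied by a single atom and that $\varepsilon\sqrt n/\ln n\to\infty$. Then, with probability as close to 1 as desired, a lazy algorithm stops after adding $O(1/\varepsilon)$ clauses, each implied by one loop formula. This holds for every solver that learns about the random choices only through these clauses. Every other consistent monotone constraint yields programs that need $2^{\Omega(n)}$ loop formulas with high probability, for all $\varepsilon$ below a constant.

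The order $1/\varepsilon$ is optimal. So is the exponent $1/2$ in the condition on $\varepsilon$, for methods that use only minimal unfounded sets. We also give programs and a solver on which the terminating loops used by *pbmodels* are exponentially worse, as a function of $1/\varepsilon$, than the loops we choose.

## 1. Introduction

We investigate lazy generation of loop formulas for programs with monotone constraints. In this method a solver finds a model of the program completion. If the model is not stable, a violated loop formula is added and the solver is called again (Lin & Zhao, 2004). Liu and Truszczyński (2006) extended the method to monotone and convex constraints and implemented it in *pbmodels*. They remarked that exponentially many loop formulas may be required, but that this seldom happens in practice. Lifschitz and Razborov (2006) explained the worst case. Our subject is the second half of the remark: when do few loop formulas suffice, and which ones?

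We answer these questions in a model that leaves the search problem arbitrary and randomizes only the positive recursion. A *base program* is any tight program, and it may encode an NP-hard problem. Each of its models activates some recursive rules. These must derive all of $n$ atoms that the base program does not mention. The recursive body atoms are independent and uniform, except that each is replaced by "true" with probability $\varepsilon$.

Call a monotone constraint *singly satisfiable* if a set of at most one atom satisfies it. For a weight constraint with a positive bound, this means that some weight reaches the bound. For constraints of bounded size, this property separates two very different behaviors.

If all recursive constraints are singly satisfiable and $\varepsilon\sqrt n/\ln n\to\infty$, then $O(1/\varepsilon)$ loop formulas suffice with probability as close to 1 as desired (Theorem 1). The bound does not depend on the base program or on the number of rules. For constant $\varepsilon$ it is a constant. It is attained by an algorithm that prefers short loops disjoint from earlier ones. The solver may be adaptive and adversarial, provided that it sees the random choices only through the added clauses. Theorem 1 also covers non-uniform distributions.

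Every consistent constraint that is not singly satisfiable gives rise to programs that need $2^{\Omega(n)}$ loop formulas with high probability, whenever $\varepsilon$ is below a constant (Theorem 3). No choice of loops or solver avoids this.

We then examine the limits of the positive result. The order $1/\varepsilon$ is optimal. For $\varepsilon\le n^{-1/2-\eta}$ with fixed $\eta>0$, methods restricted to minimal unfounded sets can need $2^{n^{\Omega(1)}}$ loop formulas (Theorem 4). Finally, let $n^{-1/2}\le\varepsilon=o(1)$. With a solver that returns the lexicographically least model, *pbmodels* can take $2^{\lfloor\varepsilon^{-1/3}\rfloor}$ rounds on programs whose constraints are all singly satisfiable (Theorem 5).

The difficulty in Theorem 1 is that successive models are not independent trials. They may share almost all their rules, and the solver reacts to each failure. We control this dependence with the Lovász Local Lemma.

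Our model does not cover the usual encodings of Hamiltonian cycles, in which in-degree constraints tie the base program to the recursive dependencies.

## 2. Preliminaries

We use the terminology of Liu and Truszczyński (2006). In particular, $G_P$ is the positive dependency graph of a program $P$. For a model $N$ of $P$, the set $N^-$ consists of the atoms of $N$ that the canonical computation fails to derive. In loop formulas, we take $A_{|L}$ to be satisfied by $N$ when $N\setminus L$ satisfies $A$. This is the reading required by their proof of the loop theorem, which uses the monotonicity of $A_{|L}$.

**Templates.** Let $Q=\{q_1,\dots,q_n\}$. A *base program* is a finite program $B$ that does not mention $Q$ and whose supported models are all stable. Every tight program that does not mention $Q$ qualifies. A *template* consists of $B$ and finitely many *recursive rules*
$$r:\qquad h_r\leftarrow g_r,\ A_r .$$
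Here $h_r\in Q$, the *guard* $g_r$ is an atom of $B$, and $A_r$ is a consistent monotone constraint on a finite set of *slots*. Different rules have disjoint sets of slots, and the slots of $r$ are said to be *at* $h_r$. A constraint with no slots is always true. A constraint is *singly satisfiable* if some set of at most one slot satisfies it.

**Wirings.** A *wiring* $\omega$ maps slots to $Q\cup\{\top\}$. A set $N$ of atoms satisfies $A_r[\omega]$ if the slots of $r$ wired into $N\cup\{\top\}$ satisfy $A_r$. The program $P_\omega$ consists of $B$, the rules $h_r\leftarrow g_r,A_r[\omega]$, and the integrity constraints $\leftarrow\mathbf{not}(q)$ for $q\in Q$.

An *$(\varepsilon,\varphi)$-wiring* is a random wiring with independent values such that, for all slots $s$ and atoms $q\in Q$,
$$\Pr[\omega(s)=\top]\ge\varepsilon,\qquad \Pr[\omega(s)=q]\le\varphi/n .$$
Different slots may have different distributions. In the *uniform $\varepsilon$-wiring* these probabilities are $\varepsilon$ and $(1-\varepsilon)/n$, so $\varphi=1$.

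**Candidates and unfounded sets.** Let $T_0$ be the completion of $B$ together with the clauses $\bigvee\{g_r: h_r=q\}$ for $q\in Q$. Its models are the *candidates*. They do not depend on $\omega$. A rule $r$ is *active* in a candidate $M$ if $g_r\in M$. A nonempty set $U\subseteq Q$ is *unfounded* for $M$ if there is no active rule $r$ with $h_r\in U$ and $Q\setminus U\models A_r[\omega]$. For $L\subseteq Q$, we put
$$LP(L)=\bigvee\{g_r: h_r\in L,\ Q\setminus L\models A_r[\omega]\}.$$

**Proposition 1.** *For every wiring $\omega$:*

1. *The supported models of $P_\omega$ are the sets $M\cup Q$, where $M$ is a candidate.*
2. *$M\cup Q$ is stable if and only if $M$ has no unfounded set. Otherwise $(M\cup Q)^-$ is its greatest unfounded set. Every minimal unfounded set is a loop.*
3. *On supported models, the loop formula of a loop $L\subseteq Q$ is equivalent to $LP(L)$, and it is violated exactly when $L$ is unfounded. All other loop formulas hold in all supported models.*

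*Proof.* Every model contains $Q$, and $Q$ satisfies each $A_r[\omega]$. This gives (1).

The canonical computation derives $M$, since $M$ is stable for $B$. Within $Q$ it derives the least set closed under the active rules. The unfounded sets are precisely the nonempty complements of closed sets. If $U$ is unfounded, so is every terminating loop of $G_{P_\omega}[U]$, because the rules for that loop mention no other atom of $U$. This gives (2).

The first part of (3) follows by setting $Q$ true in the loop formula. Any other loop is a loop of $B$, and $M$ is stable for $B$. $\Box$

A set of loops *refutes* $P_\omega$ if each candidate has one of them as an unfounded set. Equivalently, their loop formulas are inconsistent with the completion.

**Example.** Each of $n$ network nodes has several links. A link leads to a gateway with probability $\varepsilon$ and to a random node otherwise. It is represented by a rule $q_i\leftarrow g,1\{s\}$. The base program chooses links subject to arbitrary budgets and conflicts. Stable models are the feasible choices in which every node reaches a gateway. With a body $2\{s,s',s''\}$, a node would instead need two of three suppliers. The first constraint is singly satisfiable and the second is not. $\bigtriangleup$

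**Probabilistic facts.** *With high probability* means with probability $1-o(1)$ as $n\to\infty$. We use two standard facts.

- **(P1)** Suppose each atom of a set $Y$ has one slot, wired independently of the others, with probability $p$ for each atom of $Y$. Then $Y$ contains no cycle with probability $1-p|Y|$. This is Cayley's formula for rooted forests.
- **(P2)** Chernoff bounds apply to events exposed in sequence, given bounds on their conditional probabilities. In particular, if these probabilities always sum to at most 1, then $h$ or more of the events occur with probability at most $e^{2-h}$.

## 3. The Algorithm

An atom of $Q$ is *simple* for a candidate $M$ if it heads exactly one active rule and the constraint of that rule is equivalent to one of its slots. A *potential cycle* of $M$ is a cyclic sequence of distinct simple atoms, possibly of length 1. It is a *cycle* of $M$ if the slot of each atom is wired to the next atom. We use the same letter for a cycle and for its set of atoms.

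A cycle $C$ of $M$ is a minimal unfounded set. The clause
$$cl(M,C)=\bigvee\{g_r: h_r\in C,\ g_r\notin M\}$$
is false in $M$ and is implied by $LP(C)$. The two clauses coincide unless some inactive rule with head in $C$ has a slot wired into $C$.

We fix an order on cyclic sequences in which shorter ones come first. The algorithm is as follows.

> $T:=T_0$; $Z:=\emptyset$; repeat:
>
> 1. Call the solver on $T$. If it returns no model, stop. Otherwise let $M$ be the model.
> 2. If $M\cup Q$ is stable, output it and stop.
> 3. If $M$ has a cycle disjoint from $Z$, let $C$ be the first one. Add $cl(M,C)$ to $T$ and the atoms of $C$ to $Z$.
> 4. Otherwise, add $LP(U)$ to $T$ for some minimal unfounded set $U$ of $M$.

Each added clause excludes $M$ and holds in all stable models. Thus, with a complete solver, the algorithm decides whether a stable model exists. Steps 2–4 take polynomial time when the constraints can be evaluated in polynomial time.

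A solver is *blind* if its only information about $\omega$ comes from the added clauses. It may know the template and the distribution, remember earlier calls, and use random bits. Any ordinary solver is blind when run on $T$.

## 4. Singly Satisfiable Constraints

Throughout this section, all $A_r$ are singly satisfiable and have at most $d\ge1$ slots. The wiring is an $(\varepsilon,\varphi)$-wiring with $0<\varepsilon\le1/2$ and $\varphi\ge1$. The solver is blind, and by fixing its random bits we take it to be deterministic. The letter $c$ denotes constants that depend only on $\varphi$. For a parameter $K\ge1$, we set
$$z=K\varepsilon^{-\varphi}\ln(e/\varepsilon),\qquad \delta=\varphi/n,\qquad\theta=1-\varepsilon/2 .$$
In the lemmas we assume that
$$d z^2\delta\le \frac1{100\varphi}.\tag{1}$$
Since $z\ge1/\varepsilon$, this implies $dz\delta/\varepsilon\le 1/(100\varphi)$.

### 4.1 Histories

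A round is *regular* if it adds a clause in step 3. A *history* is a sequence $H=(C_1,\dots,C_t)$, with $t\ge0$ and total length at most $z$, that occurs with positive probability as the cycles chosen in the first $t$ rounds. We also write $H$ for this event.

Because the solver is blind, $H$ determines the candidates $M_1,\dots,M_t$ of those rounds. It also determines the next candidate $M$, if there is one. The event $H$ is the conjunction of two conditions:

1. The slots along $C_1,\dots,C_t$ are wired as these cycles prescribe.
2. For each $j$, no potential cycle of $M_j$ that precedes $C_j$ and avoids $C_1,\dots,C_{j-1}$ is a cycle.

Fix $H$, put $Z=C_1\cup\dots\cup C_t$, and condition on the first condition only. The slots it mentions are *fixed*, and all others are *free*. The free slots remain independent. The fixed slots form disjoint cycles on $Z$.

A *pattern* is an event that prescribes the values of some free slots. Each potential cycle either contradicts the fixed slots, in which case we discard it, or corresponds to a pattern. Let $\mathcal C$ list the patterns of the potential cycles of $M$ that avoid $Z$. It is empty if $M$ does not exist. Let $\mathcal N$ list the patterns excluded by the second condition, together with those of $\mathcal C$. Every pattern in $\mathcal N$ involves at least one free slot, since $\Pr[H]>0$.

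Put $v(a)=2$ for $a\in Z$ and $v(a)=e^{\varepsilon/4}<2$ for $a\in Q\setminus Z$. For a slot $s$ at $a$, put $v(s)=v(a)$. For a pattern $\pi$, define
$$x(\pi)=\prod_{s\in\pi}v(s)\Pr[\omega(s)=\pi(s)].$$
We will show that $x(\pi)$ bounds the probability of $\pi$ even after we condition on the failure of patterns in $\mathcal N$.

### 4.2 Weighted Walks

Suppose that at most one slot has been designated at each atom. A *walk* is a sequence of steps $a\to b$ in $Q$, each asserting that the slot designated at $a$ is wired to $b$.

If that slot is fixed, the step is *forced*. It has only one possible target, both its ends are in $Z$, and its weight is 1. If the slot $s$ is free, the step is *free* and has weight $v(b)\Pr[\omega(s)=b]\le2\delta$. The free steps from a given atom have total weight at most
$$(1-\varepsilon)e^{\varepsilon/4}+2z\delta\le 1-\tfrac23\varepsilon+2z\delta\le\theta .$$

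The weight of a walk is the product of the weights of its steps. Forced steps preserve $v$. Hence, if a walk from $a$ to $b$ repeats no slot, the $x$-value of its pattern is its weight times $v(a)/v(b)$. This is at most twice the weight, and equals the weight for a closed walk.

The following bounds hold for walks from a given atom.

- **(W1)** Walks with exactly $k$ steps have total weight at most 1. Those whose $k$ steps are all free have total weight at most $\theta^k$.
- **(W2)** Walks of arbitrary length that end with a free step into a set $Y$ have total weight at most $4\delta|Y|/\varepsilon$.

To see (W2), classify the walks by the number $i$ of earlier free steps. Forced steps offer no choice, so the total is at most $\sum_i\theta^i\cdot2\delta|Y|$. The same argument applies if the first step uses some other prescribed free slot.

**Lemma 1.** *For every pattern $\pi$ and every $\mathcal N'\subseteq\mathcal N$,*
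$$\Pr[\pi\mid\text{no pattern of }\mathcal N'\text{ occurs}]\le x(\pi).$$

*Proof.* Let $s$ be a free slot at $a$. Its *load* is the sum of $x(\pi')$ over the patterns $\pi'\in\mathcal N$ that involve $s$. We first show that the load is at most $1-1/v(s)$. For one candidate, the potential cycles of length $k$ that use $s$ are closed walks from $a$.

Suppose $a\notin Z$. The last step of such a walk is free, so by (W1) these walks contribute at most $2\delta$. Those that avoid $Z$ contribute at most $2\delta\theta^{k-1}$. For $M_j$, only lengths $k\le|C_j|$ occur. The load is therefore at most
$$2\delta z+4\delta/\varepsilon\le6\delta z\le\varepsilon/5\le1-e^{-\varepsilon/4}.$$

Suppose $a\in Z$. No pattern of $\mathcal C$ involves $s$. In a closed walk of length $k$, the last free step has $k$ possible positions. Its position determines its target, because the remaining steps are forced, end at $a$, and can be traced backwards uniquely. So these walks contribute at most $2\delta k$. The load is at most $2\delta\sum_j|C_j|^2\le2\delta z^2\le1/2$.

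We now run the induction of the Local Lemma on $|\mathcal N'|$. It also shows that the conditioning event has positive probability. Let $\mathcal N_1$ consist of the patterns in $\mathcal N'$ that share a slot with $\pi$, and let $\mathcal N_2$ be the rest. The chain rule and the induction hypothesis give
$$\Pr[\text{none of }\mathcal N_1\mid\text{none of }\mathcal N_2]\ \ge\prod_{\pi'\in\mathcal N_1}(1-x(\pi'))\ \ge\ \prod_{s\in\pi}\frac1{v(s)} ,$$
where the last inequality uses the load bound. Since $\pi$ is independent of the patterns in $\mathcal N_2$, its conditional probability is at most $\Pr[\pi]\prod_{s\in\pi}v(s)=x(\pi)$. $\Box$

### 4.3 Regular Rounds

Let $H$ be a history whose next candidate $M$ exists. Let $E_H$ be the event that $H$ occurs and $M$ has no cycle disjoint from $Z$. The events $E_H$ are pairwise disjoint, since each specifies the entire initial sequence of regular rounds.

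If $H$ occurs and the next round is regular, let $\ell_H$ be the length of the cycle chosen in that round. Otherwise let $\ell_H=0$. Summing over all such histories, put
$$R=\sum_H\mathbf 1[\ell_H\ge1],\qquad S=\sum_H\ell_H .$$

**Lemma 2.** $\mathbb E R\le c\,\varepsilon^{-\varphi}$ *and* $\mathbb ES\le c\,\varepsilon^{-\varphi}\ln(e/\varepsilon)$.

*Proof.* A potential cycle of length $\ell$ gives $\ell$ closed walks. Hence the members of $\mathcal C$ of length $\ell$ have total $x$-value at most
$$\frac n\ell\,\theta^{\ell-1}e^{\varepsilon/4}\delta=\frac{\varphi e^{\varepsilon/4}\theta^{\ell-1}}{\ell}.\tag{2}$$
Each has $x\le2\delta\le\varepsilon/2$, so $1-x\ge e^{-(1+\varepsilon)x}$. Also $(1+\varepsilon)e^{\varepsilon/4}\le1+2\varepsilon$. Put $y_k=\sum_{\ell\ge k}\theta^{\ell-1}/\ell$. By Lemma 1 and the chain rule,
$$\Pr[E_H\mid H,\text{ no member of }\mathcal C\text{ shorter than }k\text{ occurs}]\ge e^{-\varphi(1+2\varepsilon)y_k}.$$
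The conditioning event is the disjoint union of $E_H$ and $\{\ell_H\ge k\}$. Consequently,
$$\Pr[\ell_H\ge k]\le\beta_k\Pr[E_H],\qquad\text{where }\beta_k=e^{\varphi(1+2\varepsilon)y_k}-1 .$$
As $\sum_H\Pr[E_H]\le1$, we obtain $\mathbb ER\le\beta_1$ and $\mathbb ES\le\sum_k\beta_k$.

For $k\le1/\varepsilon$, we have $y_k\le\ln(1/(\varepsilon k))+3$. Since $\varepsilon\ln(1/\varepsilon)\le1$, this gives $\beta_k\le c(\varepsilon k)^{-\varphi}$. For $k>1/\varepsilon$, we have $y_k\le2\theta^{k-1}$, so $\beta_k\le c\,\theta^{k-1}$. Both claims follow by summation. $\Box$

### 4.4 Other Unfounded Sets

We next show that a candidate with no cycle disjoint from $Z$ is very likely to be stable. This is where single satisfiability is used.

**Lemma 3.** $\Pr[M\text{ has an unfounded set}\mid E_H]\le c\,dz\delta/\varepsilon$.

*Proof.* An atom that heads an active rule with an always-true constraint lies in no unfounded set. We disregard such atoms.

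At every other atom $a$, we designate a slot $f(a)$ that by itself satisfies the constraint of an active rule. If $a\in Z$ and the rule of its fixed slot is active, we take that slot. If $a$ lies in an unfounded set $U$, then $f(a)$ is wired into $U$.

For a non-simple atom $a$, we also choose at most $d$ *extra* slots.

- If $a$ heads a second active rule, we take one slot that by itself satisfies the constraint of that rule.
- Otherwise, the constraint of the only active rule is satisfied by $\{f(a)\}$ but is not equivalent to $f(a)$. By monotonicity, its remaining slots together satisfy it. We take all of them.

In both cases the extra slots are free and different from $f(a)$. If $a\in U$, one of them is wired into $U$. None of these choices depends on the values of the free slots.

An *$f$-cycle* is a cycle formed by designated slots. Suppose that an $f$-cycle meets $Z$ and has a free step. Going backwards from an atom of $Z$, we find a free step that ends in $Z$. By (W2) and Lemma 1, the conditional probability that such an $f$-cycle exists is at most $4z\delta/\varepsilon$.

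Otherwise, every $f$-cycle either avoids $Z$ or is one of the $C_j$. In both cases it contains a non-simple atom. In the first case this follows from $E_H$. In the second, $M$ satisfies $cl(M_j,C_j)$, so some atom of $C_j$ heads a second active rule.

Let $\mathcal G$ be the set of possible $f$-cycles of these two kinds that contain a non-simple atom. Fix one such atom $a(\Gamma)$ in each $\Gamma\in\mathcal G$. The cycles $C_j$ have empty patterns, with $x$-value 1. By (2),
$$\sum_{\Gamma\in\mathcal G}|\Gamma|\,x(\Gamma)\le z+4\varphi/\varepsilon\le5\varphi z .$$

Let $U$ be unfounded. Following designated slots inside $U$, we reach an $f$-cycle $\Gamma$. Some extra slot at $a(\Gamma)$ leads into $U$, and from there the designated slots lead to an $f$-cycle again, possibly the same one. By repeating this, we obtain distinct cycles $\Gamma_1,\dots,\Gamma_k\in\mathcal G$, with $k\ge1$, and walks $W_1,\dots,W_k$. The walk $W_i$ starts with an extra slot at $a(\Gamma_i)$, continues along designated slots, and stops when it first reaches $\Gamma_{i+1}$. Indices are taken modulo $k$.

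No slot occurs twice in this configuration. Indeed, the interior atoms of $W_i$ lie on no $f$-cycle and lead under $f$ to $\Gamma_{i+1}$, and these cycles are distinct.

Moreover, the last step of $W_i$ is free. It either uses an extra slot or enters $\Gamma_{i+1}$ from outside. A forced step cannot do the latter, since it stays within one $C_j$.

By (W2), for given cycles the possible walks $W_i$ have total $x$-value at most $8d\delta|\Gamma_{i+1}|/\varepsilon$. All configurations therefore have total $x$-value at most $\sum_{k\ge1}\rho^k$, where
$$\rho=\frac{8d\delta}{\varepsilon}\cdot5\varphi z\le0.4 .$$
Lemma 1 now bounds the probability in the statement by $4z\delta/\varepsilon+2\rho$. $\Box$

### 4.5 The Upper Bound

**Theorem 1.** *For every $\varphi\ge1$ there is a constant $c$ with the following property. Consider a template whose recursive constraints are singly satisfiable and have at most $d\ge 1$ slots, an $(\varepsilon,\varphi)$-wiring with $0<\varepsilon\le1/2$, and a blind solver. Let $K\ge1$ and $z=K\varepsilon^{-\varphi}\ln(e/\varepsilon)$. With probability at least*
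$$1-\frac cK-\frac{c\,d\,z^2}{n},$$
*the algorithm stops after adding fewer than $K\varepsilon^{-\varphi}$ clauses.*

*If every atom heads at most $D\ge 1$ recursive rules, the same holds, with $dD$ in place of $d$, when step 3 adds $LP(C)$ instead of $cl(M,C)$.*

*Proof.* If (1) fails, the claim is trivial for $c\ge100\varphi^2$. So assume (1).

By Lemma 2 and Markov's inequality, we have $R<K\varepsilon^{-\varphi}$ and $S\le z$ except with probability $c/K$. If $S\le z$, the initial regular rounds have total cycle length at most $z$, because the first round to exceed $z$ would still be counted in $S$. These rounds therefore form a history $H$ of length $R$.

After $H$, either the solver returns no model or $E_H$ occurs. The events $E_H$ are disjoint. By Lemma 3, the probability that one of them occurs with an unstable candidate is at most $c\,dz\delta/\varepsilon\le c\,dz^2\delta$. This proves the first claim.

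For the second claim, let $H=(C_1,\dots,C_t)$ with $t\ge 1$. The inactive rules of $M_t$ with heads in $C_t$ have at most $dD|C_t|$ slots, all of them free. By Lemma 1,
$$\Pr[cl(M_t,C_t)\ne LP(C_t)\mid H]\le2dD\delta|C_t|^2 .$$
Along any run, the sum of $|C_t|^2$ over the histories that occur is at most $z^2$. So, except with an additional probability $2dD\delta z^2$, the two versions add the same clauses. $\Box$

Applying Theorem 1 with a complete solver gives a statement that involves no algorithm.

**Corollary 2.** *For a template and a wiring as in Theorem 1, with probability at least $1-c/K-cdz^2/n$, either $P_\omega$ has a stable model or it is refuted by fewer than $K\varepsilon^{-\varphi}$ loops.*

For the uniform wiring with $d$ and $K$ fixed, the term $cdz^2/n$ tends to 0 whenever $\varepsilon\sqrt n/\ln n\to\infty$.

## 5. The Remaining Constraints

Single satisfiability is the exact boundary of the phenomenon.

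**Theorem 3.** *Let $A$ be a consistent monotone constraint on $d$ slots that is not singly satisfiable. There are $\alpha>0$ and templates of size $O(n)$, whose recursive constraints are copies of $A$ or always true, with the following property. Under the uniform $\varepsilon$-wiring with $0\le\varepsilon\le\alpha$, with high probability $P_\omega$ has no stable model and every refuting set has $2^{\Omega(n)}$ loops.*

*Proof.* Let $\alpha$ be sufficiently small in terms of $d$, and put $u=\lfloor\alpha n\rfloor$. Each $q_i$ heads two always-active rules whose constraints are copies of $A$. It also heads a rule $q_i\leftarrow g_i$. The base program chooses at most $\lfloor u/4\rfloor$ of the $g_i$. We call the corresponding atoms *seeds*.

If a stable model exists, the atoms of $Q$ can be derived one at a time. Let $Y$ consist of the first $u$ of them. At least $3u/4$ atoms of $Y$ are not seeds. Each of these has a copy of $A$ with two slots wired into $Y\cup\{\top\}$. For fixed $Y$, these events are independent and have probability at most $4d^2\alpha^2$. So a stable model exists with probability at most
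$$\binom nu2^u(4d^2\alpha^2)^{3u/4}\le\bigl(4e(2d)^{3/2}\sqrt\alpha\bigr)^u=o(1).$$

If $L$ is unfounded for some candidate, each of the $2|L|$ copies of $A$ at its atoms has a slot wired into $L$. The probability that some $L$ with $|L|\le\alpha n$ has this property is at most
$$\sum_{1\le\ell\le\alpha n}\binom n\ell\Bigl(\frac{d\ell}n\Bigr)^{2\ell}\le\sum_{1\le\ell\le\alpha n}\Bigl(\frac{ed^2\ell}n\Bigr)^\ell=o(1).$$

An unfounded set contains no seed. Hence a set larger than $\alpha n$ is unfounded for at most a fraction $(1-\alpha)^{\lfloor u/4\rfloor}$ of the candidates with exactly $\lfloor u/4\rfloor$ seeds. $\Box$

## 6. Limits of the Upper Bound

We now show that three features of Theorem 1 are needed: the order of the bound, the restriction on $\varepsilon$, and care in the choice of loops. A *one-slot rule* is a rule with constraint $1\{s\}$.

### 6.1 The Number of Loop Formulas

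**Proposition 2.** *Let $\varphi$ be a fixed positive integer dividing $n$. Let $\varepsilon^{-2\varphi}=o(n)$ and $1\le K\le\varepsilon^{-\varphi}$. There are a template with one-slot rules and an $(\varepsilon,\varphi)$-wiring such that, with probability at least $1-1/K-o(1)$, there is no stable model and every refuting set has at least $J=\lfloor\varepsilon^{-\varphi}/K\rfloor$ loops.*

*Proof.* The base program has $J$ candidates. Each activates its own rule for every atom. Split $Q$ into $\varphi$ groups of size $n'=n/\varphi$. Wire each slot to $\top$ with probability $\varepsilon$, and otherwise uniformly within its group. By (P1), a candidate is stable with probability $\varepsilon^\varphi$. So a stable model exists with probability at most $1/K$.

Suppose that two candidates share an unfounded set. The atoms reachable from one of its elements by the slots of both candidates form a set $Y$ within one group. All $2|Y|$ of these slots are wired into $Y$.

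For $|Y|\le n'/10$, this has probability at most $\sum_{1\le u\le n'/10}(eu/n')^u=O(1/n)$. For larger $Y$, the first $n'/10$ slots explored from the starting atom avoid $\top$. This has probability at most $n(1-\varepsilon)^{n'/10}=o(1/n)$.

Since $J^2=o(n)$, with high probability no two candidates share an unfounded set. $\Box$

### 6.2 The Threshold

**Theorem 4.** *Fix $0<\eta\le1/4$ and let $0\le\varepsilon\le n^{-1/2-\eta}$. There are polynomial-size templates with one-slot rules for which the following holds with high probability under the uniform $\varepsilon$-wiring. The program has no stable model, and every refuting set that consists of minimal unfounded sets of candidates has at least $2^{n^{\eta/5}}$ elements.*

*Proof.* Put $m=\lceil n^{1/2+\eta/4}\rceil$, $k=m/(2\sqrt n)$ and $p=(1-\varepsilon)/n$. Call $m$ fixed atoms *special*, and call the slots at them special as well.

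The template has $J=\lceil\sqrt n\ln n\rceil$ *blocks*. Each block has two rules for every special atom and one rule for every other atom. A candidate selects a block and activates exactly one of its rules for each atom. The minimal unfounded sets of a candidate are then its cycles.

(1) *Reachable sets are small.* Explore a block from an atom by exposing, one at a time, the slots at the atoms seen so far. After any step, the number of pending slots is at most 2, plus the number of steps that landed on special atoms, minus the number that landed on atoms already seen.

In the first $20m$ steps, each step lands on a special atom with probability at most $m/n$. After $10m$ steps at least $5m$ atoms have been seen, so each later step lands on a seen atom with probability at least $5mp$. By (P2), except with probability $e^{-\Omega(m^2/n)}$, the first count is at most $30m^2/n$, while an exploration lasting $20m$ steps would make the second at least $40m^2/n$.

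Thus, with high probability, all $nJ$ explorations end within $20m$ steps and expose $O(m^2/n)$ special slots.

(2) *There is no stable model.* If a block has a stable candidate, its exploration from $q_1$ finds $\top$. The probability of finding it within $20m$ steps is at most $20m\varepsilon$.

Given these steps, at least $n-21m$ non-special atoms have unexposed slots. They must contain no cycle. By (P1), this has probability at most $22m/n$. Summing over the blocks gives $440Jm^2\varepsilon/n=o(1)$.

(3) *Some block has many good candidates.* Call a candidate *good* if it has exactly one cycle and that cycle contains at least $k$ special atoms. By (P1), a fixed candidate has exactly one cycle, of length $\ell$, with probability
$$\frac{n(n-1)\cdots(n-\ell+1)}{\ell}\,p^\ell\,\bigl(1-p(n-\ell)\bigr).$$
This is $\Omega(1/n)$ for $\sqrt n\le\ell\le2\sqrt n$. The atoms of such a cycle form a uniform $\ell$-subset, so with probability $1-o(1)$ at least $k$ of them are special.

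Hence a candidate is good with probability at least $2\gamma/\sqrt n$, for a constant $\gamma>0$. It follows that, with probability at least $\gamma/\sqrt n$, at least a fraction $\gamma/\sqrt n$ of the candidates of a given block are good. The blocks are independent, so with high probability some block has this property.

(4) *A cycle excludes few good candidates.* Fix a block $j$, and let $L$ be a cycle of any candidate. Call a special atom of $L$ *indifferent* if both its slots in block $j$ are wired into $L$. We claim that, with high probability, there are fewer than $k/2$ indifferent atoms for all $j$ and $L$.

If $L$ comes from another block, it lies in one of the reachable sets $Y$ of that block. Here $|Y|\le20m$, and $Y$ is independent of block $j$. The expected number of special atoms with both block-$j$ slots wired into $Y$ is $O(m^3/n^2)=o(1)$.

If $L$ comes from block $j$, explore that block from an atom of $L$. Count a step if it exposes a special slot and lands on a seen atom, or if it lands on the target of an earlier special slot. Suppose an atom of $L$ receives $h$ special slots besides the slot that enters it along $L$. Then at least $h$ of these $h+1$ steps are counted. So the count is at least the number of indifferent atoms. Within the bounds of step (1), the conditional probabilities of counted steps sum to $O(m^3/n^2)=o(1)$.

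In either case, (P2) bounds the probability of reaching $k/2$ by $e^{2-k/2}$. There are polynomially many blocks and explorations, so the claim follows.

If $L$ is unfounded for a good candidate of block $j$, it contains that candidate's cycle. It therefore has at least $k/2$ special atoms that are not indifferent. At each of them, at most one choice of rule leaves $L$ unfounded. So $L$ excludes at most a fraction $2^{-k/2}$ of the candidates of the block. By step (3), at least $\gamma2^{k/2}/\sqrt n\ge2^{n^{\eta/5}}$ cycles are needed for large $n$. $\Box$

### 6.3 Terminating Loops

After finding an unstable model $N$, *pbmodels* adds the loop formulas of the terminating loops of $G_P[N^-]$. That graph includes the edges of inactive rules, so its terminating loops can be far from minimal.

**Theorem 5.** *Let $n^{-1/2}\le\varepsilon=o(1)$. There are polynomial-size templates, with one-slot and always-true constraints, and a blind solver for which the following holds. Under the uniform $\varepsilon$-wiring, with high probability pbmodels makes at least $2^{\lfloor\varepsilon^{-1/3}\rfloor}$ calls to the solver.*

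*Proof.* Each $q_i$ heads one always-active one-slot rule and $n^2$ one-slot rules that are never active. It also heads a rule $q_i\leftarrow g_i$, where $g_i$ is chosen freely. We identify a candidate with its set $X=\{q_i: g_i\text{ is true}\}$ of seeds. Candidates are ordered by $\sum_{q_i\in X}2^i$, and the solver returns the least one that satisfies the current theory.

With high probability, the dependency graph on $Q$ is complete. The only terminating loop is then the greatest unfounded set $U(X)$. Its formula excludes $X'$ exactly when $X'\cap U(X)=\emptyset$.

The *orbit* of an atom is the set of atoms visited from it along always-active slots, including the atom itself. The set $U=U(\emptyset)$ consists of the atoms that never reach $\top$. The set $U(X)$ consists of those atoms of $U$ whose orbits avoid $X$.

Put $p=(1-\varepsilon)/n$. By (P1),
$$\Pr[|U|=b]=\frac{\varepsilon}{1-pb}\binom nb(pb)^b(1-pb)^{n-b}.$$
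This equals $\varepsilon$ for $b=0$, and is $O(\varepsilon/\sqrt b)$ for $1\le b\le n/2$ by Stirling's formula. So $|U|\ge\varepsilon^{-1.9}$ with high probability. The expected number of atoms of $U$ with an orbit larger than $\varepsilon^{-1.1}$ is at most $\sum_{j>\varepsilon^{-1.1}}j(1-\varepsilon)^j=o(1)$.

Let $I$ consist of the first $k=\lfloor\varepsilon^{-1/3}\rfloor$ atoms of $U$. By symmetry, given the unlabeled graph, $I$ is a uniform $k$-subset of $U$. Given the two bounds above, some element of $I$ lies in the orbit of another with probability $O(k^2\varepsilon^{0.8})=o(1)$. Otherwise,
$$U(X)\cap I=I\setminus X\qquad\text{for all }X\subseteq I .$$

We show by induction that the solver returns all subsets of $I$ in increasing order. Let $X$ be the next subset. It is not contained in any earlier subset $Y$. So it meets $U(Y)$ and satisfies all formulas added so far.

Any smaller candidate $X'$ uses no index above the largest index in $I$. Hence $Y=X'\cap U$ is an earlier subset of $I$. Since $X'\cap U(Y)=\emptyset$, the candidate $X'$ has been excluded. The solver therefore returns $X$. $\Box$

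If also $\varepsilon\sqrt n/\ln n\to\infty$, Theorem 1 applies to the same programs and the same solver. The algorithm of Section 3 then makes $O(1/\varepsilon)$ calls, with probability as close to 1 as desired.

## 7. Related Work

Lin and Zhao (2004) introduced loop formulas and their lazy generation. Lifschitz and Razborov (2006) showed that, unless $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$, logic programs have no polynomial-size equivalent propositional formulas. Kaibel and Weltge (2015) proved exponential lower bounds for integer programs that express connectivity without additional variables. These results concern describing all solutions. Ours concern finding one solution or refuting its existence.

The preference for minimal unfounded sets over larger loops goes back to work on elementary loops (Gebser & Schaub, 2005; Gebser, Lee, & Lierler, 2011). Theorems 1 and 5 measure its effect in our model. Random logic programs have been studied mainly for their consistency and their number of stable models (Zhao & Lin, 2003; Namasivayam & Truszczyński, 2009). We know of no earlier probabilistic bound on the number of loop formulas that allows an arbitrary base program and an adaptive solver.

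Bellmore and Malone (1971) treated successive relaxations of the traveling salesperson problem as fresh random trials. Lenstra and Rinnooy Kan (1978) pointed out errors in that argument. Lemmas 1 and 2 justify an analogous heuristic in our setting. Pferschy and Staněk (2017) studied lazy subtour elimination experimentally. D'Ambrosio (2026) has announced an exact algorithm for the random asymmetric problem that runs in polynomial time with high probability. That result concerns one particular problem with random costs, and we do not use it.

Our tools have established sources. The induction in Lemma 1 is that of Erdős and Lovász (1975). Its use for events outside the forbidden family is discussed by Haeupler, Saha, and Srinivasan (2011). Bounding densities by a parameter $\varphi$ follows Beier and Vöcking (2006). The first estimate in the proof of Theorem 3 is a standard one for bootstrap percolation. The distribution of $|U|$ in the proof of Theorem 5 is classical in the theory of random mappings (Burtin, 1980).

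## 8. Conclusions

For programs with independently and uniformly wired recursion and constraints of bounded size, single satisfiability separates constraints that need few loop formulas from those that can need exponentially many. On the positive side, $O(1/\varepsilon)$ formulas suffice for every base program and every blind solver, provided $\varepsilon\sqrt n/\ln n\to\infty$. The analysis also identifies a good choice of loops: short cycles among the active rules. Terminating loops of the full dependency graph can be exponentially worse.

Two questions remain open. Theorem 4 concerns minimal unfounded sets, and we do not know whether polynomially many larger loops suffice below its threshold. We also do not treat base programs that depend on the wiring, as those for Hamiltonian cycles do.
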